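# The Price of Hiding the Number of Relevant Labels in Online Boosting with Top-$k$ Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many weak learners an online booster needs under top-$k$ feedback when it is graded by the weighted rank loss, whose normalization depends on the unobserved number of relevant labels. Consider $m$ labels, sparse relevant sets, and an edge of order $1/m$. If the size of the relevant set is revealed, any $N\gg m$ learners give vanishing loss. If it is hidden, we prove a sharp threshold at $N=\beta^*m\ln m$ and determine $\beta^*$ exactly. Below the threshold, every booster is asymptotically no better than a random ranking, however much data it receives. Above it, a new booster has polynomially small loss. Thus partial feedback can increase the number of weak learners as well as the sample complexity.

## 1. INTRODUCTION

Guarantees for online boosting have two parts. The *asymptotic loss* depends on the number $N$ of weak learners, and the *excess loss* determines how much data is needed to approach it. Such guarantees are known for binary classification (Beygelzimer et al., 2015) and for multilabel ranking (Jung and Tewari, 2018). Work on partial feedback suggests that missing information affects only the second part. Zhang et al. (2019) reach this conclusion for multiclass boosting with bandit feedback. Raman et al. (2019) reach it for multilabel ranking with top-$k$ feedback, where only the $k$ highest ranked of the $m$ labels are judged.

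The latter comparison involves a change of loss. Jung and Tewari bound the *weighted* rank loss, which is the fraction of relevant–irrelevant pairs that are misordered. Raman et al. report this loss in their experiments. Their estimator cannot handle its normalization, so their theory bounds the *number* of misordered pairs, and they compare with the full information bound multiplied by $m^2/4$. This leaves a question. Under the weighted loss, does a booster that never learns the number of relevant labels need more weak learners?

Earlier results do not settle this. The lower bound of Jung and Tewari (2018) concerns full information and treats $m$ as a constant. Chaudhuri and Tewari (2017) show that normalized ranking measures have linear regret under top-1 feedback, and Zhang and Tewari (2023) find the regret rates of unnormalized measures for all $k$. These results concern regret against a fixed ranking. A booster with enough learners makes the weighted loss arbitrarily small, so our question is how many are enough.

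We give an asymptotically exact answer when the edge is $\gamma=g/m$ for a constant $g$ and relevant sets have at most $s=o(m)$ labels. If their sizes are revealed, the loss is $e^{-\Omega(N/m)}$. If they are hidden and $k$ is polynomially smaller than $\sqrt s$, the optimal loss stays at $1/2-o(1)$ until $N$ reaches $\beta^*m\ln m$, and then falls to $m^{-\Omega(1)}$. For example, when $k$ is constant, $s\ge m^{1/4}$ and $g$ is small, the threshold is approximately $\ln m/(2m\gamma^2)$. In this regime the bound of Raman et al. requires order $m^2\ln m$ learners. To our knowledge, this is the first separation between top-$k$ feedback and full information in the number of weak learners.

Our booster is related to boost-by-majority (Freund, 1995). It replaces potentials by solutions of the binomial Stein equation (Stein, 1986; Ehm, 1991), evaluated at leave-one-out vote counts. The scale $k\approx\sqrt s$ comes from Chebyshev polynomials, as in approximate degree (Nisan and Szegedy, 1994) and support size estimation (Wu and Yang, 2019). Counting unusually high scores is an idea from sparse mixture detection (Donoho and Jin, 2004). Our lower bound uses randomly generated weak predictions, as in Beygelzimer et al. (2015), but correlates them.

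## 2. PRELIMINARIES

The labels are $[m]=\{1,\dots,m\}$. We write $\mathbb I(\cdot)$ for the indicator, $e_l$ for a standard basis vector, and $R[l]=\mathbb I(l\in R)$. The Chebyshev polynomial of degree $d$ is $\mathsf T_d$. For a ranking $\pi$ and a relevant set $R$ of size $r$, the weighted rank loss is
$$L(\pi,R)=\frac1{r(m-r)}\sum_{a\in R}\sum_{b\notin R}\mathbb I(\pi\text{ ranks }b\text{ above }a).$$
A uniformly random ranking has expected loss $1/2$. All relevant sets satisfy $1\le r\le s$, where $s\le m/2$ is known.

### 2.1. Problem Setting

We use the framework of Raman et al. (2019). In round $t$, an adversary chooses an example $(x_t,R_t)$, and weak learner $i\in[N]$ predicts a distribution $h^i_t$ over $[m]$. The booster uses $x_t$ only through these predictions. It may draw a private seed, and it then uses further randomness to choose a ranking $\pi_t$. It observes $R_t[l]$ for the top $k$ labels of $\pi_t$ and sends a cost vector $\hat c^i_t$ to each learner.

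Let $c^i_t(R)$ be the mean of $\hat c^i_t$ over this further randomness when the relevant set is $R$, and put $c^i_t=c^i_t(R_t)$. The feasible cost vectors are
$$\mathcal C(R)=\Big\{c\in\mathbb R^m:\ \max_{a\in R}c[a]\le\min_{b\notin R}c[b],\ \ \max_lc[l]-\min_lc[l]\le1\Big\}.$$
This set absorbs the sample weights of the original definition. It also allows constant shifts, which do not affect the condition below. For a known edge $0<\gamma<1/s$, the baseline is $u^\gamma_R[l]=(1-|R|\gamma)/m+\gamma R[l]$.

**Definition 1 (Top-$k$WLC; Raman et al., 2019).** Learner $i$ satisfies Top-$k$WLC$(\gamma,\delta,S,b)$ if, observing only cost vectors with $\|\hat c^i_t-c^i_t\|_\infty\le b$, it guarantees for each $T$, with probability at least $1-\delta$,
$$\sum_{t=1}^Tc^i_t\cdot(h^i_t-u^\gamma_{R_t})\le S.\tag{1}$$

Every booster in this paper satisfies the following two assumptions. After scaling, so do both algorithms of Raman et al.

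**Assumption 1 (Feasibility).** $c^i_t(R)\in\mathcal C(R)$ whenever $1\le|R|\le s$.

**Assumption 2 (No peeking).** The function $c^i_t(\cdot)$ does not depend on $h^i_t$. It may depend on the past, the seed, and all the other current predictions.

Assumption 1 describes the costs for which weak learning is promised. Without Assumption 2, counting learners would be meaningless. For $k\ge2$, a booster could charge a multiple of $e_b-e_a$ for every pair that $h^1_t$ misorders, and (1) would then force that single learner to be accurate.

### 2.2. Estimating a Cost Vector

The following lemma limits what any booster can estimate and supplies the estimator that we use. All proofs are in Appendix A.

**Lemma 1.** (i) Each entry of $c^i_t(R)$ is a polynomial of degree at most $k$ in $R[1],\dots,R[m]$.

(ii) Let $f$ be a polynomial of degree at most $k-1$, and let $\mathcal T$ be a uniformly random $k$-subset of $[m]$. Then $R[l]f(|R|)$ has an unbiased estimator that depends only on $R\cap\mathcal T$ and has absolute value at most $k(2m)^k\max_{z\in[k]}|f(z)|$.

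### 2.3. The Threshold

Asymptotic statements refer to $m\to\infty$ with
$$\gamma=\frac gm,\quad k=m^{\kappa+o(1)},\quad s=m^{\sigma+o(1)},\quad s=o(m),\quad N=(\beta+o(1))\,m\ln m,\tag{2}$$
where $g,\beta>0$ and $0\le2\kappa<\sigma\le1$ are fixed.

Put $I(y)=y\ln y-y+1$ and $\psi=g-\ln(1+g)$. By strict convexity, $I(y)/(y-1)$ increases from $0$ to $\infty$ on $(1,\infty)$. Let $y_*$ be the solution of
$$\frac{I(y_*)}{y_*-1}=\frac{1-\kappa}{1-2\kappa}\ln(1+g).\tag{3}$$
Since $I(1+g)<g\ln(1+g)$, we have $y_*>1+g$. The threshold constant is
$$\beta^*=\min\{\beta_1,\beta_2\},\qquad\beta_1=\frac{\sigma-2\kappa}{\psi},\qquad\beta_2=\frac{1-\kappa}{I(y_*)}.$$
As $g\to0$, Taylor expansion gives
$$g^2\beta^*\to\min\Big\{2(\sigma-2\kappa),\ \frac{(1-2\kappa)^2}{2(1-\kappa)}\Big\}.$$

## 3. ALGORITHMS

We present two boosters with a common template. The first is told $|R_t|$ and serves as a baseline. The second sees only top-$k$ feedback and attains the threshold.

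### 3.1. Algorithm Template

The booster rounds each prediction $h^i$ to a vote $V^i\in[m]$. Let $n[l]$ be the number of votes for $l$, and let $n^{-i}[l]$ be this count without learner $i$. A booster is specified by *target costs* $C^i\in\mathbb R^m$. These depend only on $R$ and $n^{-i}$, are nonpositive on $R$, and are nonnegative outside $R$.

> **Algorithm 1: Leave-One-Out Boosting Template**
>
> **Input:** exploration rate $\rho$, scale $B$, target costs. In each round:
> 1. Draw $V^i\sim h^i_t$ independently for $i\in[N]$, using the seed.
> 2. Let $\hat\pi$ sort the labels by decreasing $n[l]$.
> 3. With probability $1-\rho$, output $\hat\pi$ and send zero cost vectors.
> 4. Otherwise, output a uniformly random ranking, estimate each $C^i$ by Lemma 1(ii), and send the estimate divided by $\rho B$.

We take $B$ large enough that all entries sent lie in $[-1/2,1/2]$. Then $c^i_t=C^i/B$, both assumptions hold, and $b=1$ suffices. The analysis reduces to a deterministic inequality.

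**Lemma 2.** Suppose that, for all votes and all relevant sets,
$$L(\hat\pi,R)\le\varepsilon+\sum_{i=1}^NC^i\cdot(e_{V^i}-u^\gamma_R).\tag{4}$$
If the learners satisfy Top-$k$WLC$(\gamma,\delta,S,1)$, then for each $T$, with probability at least $1-(N+1)\delta$,
$$\sum_{t=1}^TL(\pi_t,R_t)\le(\varepsilon+\rho)T+BNS+(BN+1)\sqrt{2T\ln(1/\delta)}.\tag{5}$$

Thus the asymptotic loss is at most $\varepsilon+\rho$, even if $S$ grows sublinearly with $T$.

We build the target costs from the following functions. For $X\sim\mathrm{Bin}(N,v)$, an integer $\theta$, and $0\le n<N$, define
$$\varphi_{v,\theta}(n)=\frac{\Pr[X\le n,\ X<\theta]-\Pr[X\le n]\Pr[X<\theta]}{v(N-n)\Pr[X=n]}.$$
Put $v_0=1/m$ and $v_1=(1+g-s\gamma)/m$, where $g=m\gamma$. The baseline is at most $v_0$ on irrelevant labels and at least $v_1$ on relevant ones. Let $X_0\sim\mathrm{Bin}(N,v_0)$ and $X_1\sim\mathrm{Bin}(N,v_1)$. Given two thresholds $\theta_1,\theta_2\in[N]$, write
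$$\varepsilon_0=\Pr[X_0\ge\theta_1],\quad\varepsilon_1=\Pr[X_1<\theta_1],\quad q_0=\Pr[X_0\ge\theta_2],\quad q_1=\Pr[X_1\ge\theta_2].$$

### 3.2. A Baseline That Knows the Size

If $r=|R_t|$ is revealed along with the feedback, the booster can use
$$C^i[l]=\frac{1-R[l]}{m-r}\,\varphi_{v_0,\theta_1}(n^{-i}[l])-\frac{R[l]}r\,\varphi_{v_1,\theta_1}(n^{-i}[l]).\tag{6}$$

**Proposition 3 (Known Size, Loss Bound).** For every $k\ge1$, the costs (6) satisfy (4) with $\varepsilon=\varepsilon_0+\varepsilon_1$. For fixed $g$, $s=o(m)$ and $\theta_1=\lceil(1+g/2)N/m\rceil$, this is $e^{-\Omega(N/m)}$.

The same guarantee therefore holds with full information. In both cases, every $\beta>0$ in (2) gives polynomially small loss.

### 3.3. An Optimal Algorithm

Without knowing $r$, we must replace the factor $1/r$ in (6) by polynomials of degree below $k$. If $r\le G$, this costs a factor of about $1+G/k^2$. One available bound is $G=s$, and it leads to $\beta_1$.

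The votes can supply a better bound. Call a label *heavy* if it has at least $\theta_2$ votes. The booster can force about a $q_1$ fraction of the relevant labels to be heavy, so a small number of heavy labels is evidence that $r$ is small. This leads to $\beta_2$.

#### 3.3.1. Top-$k$Stein Details

Let $d$ be the largest odd integer not exceeding $k$, and set
$$G=\min\{s,\ 192k/q_1\},\qquad\Gamma=4+2G/d^2.$$
For each power of two $j$ with $1\le j\le s$, put $M_j=j(G+2d^2)$ and
$$Q_j(z)=\frac{1-\mathsf T_d(1-2z/M_j)}z,\qquad P_j(z)=\frac{1+\mathsf T_{d-1}(1-2z/M_j)}{M_j},\qquad\omega_j(H)=\min\{1,2^{3jk-H}\}.$$
If $G=s$, we instead set $P_j=0$. Both $Q_j$ and $P_j$ are polynomials of degree at most $k-1$. The polynomial $Q_j$ handles sets of size about $j$. The role of $P_j$ is to offset the growth of $Q_j$ beyond $M_j$.

Let $H^{i,l}$ count the labels $l'\ne l$ with $n^{-i}[l']\ge\theta_2$. With every $\varphi$ evaluated at $n^{-i}[l]$, the target costs of Top-$k$Stein are
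$$
\begin{aligned}
C^i[l]={}&(1-R[l])\Big(\frac2m\varphi_{v_0,\theta_1}+\frac1k\varphi_{v_0,\theta_2}\Big)\\
&-R[l]\,\Gamma\sum_j\omega_j(H^{i,l})\Big(Q_j(|R|)\,\varphi_{v_1,\theta_1}+\frac{16\varepsilon_1}{q_1}P_j(|R|)\,\varphi_{v_1,\theta_2}\Big).
\end{aligned}\tag{7}
$$
Lemma 1 estimates these costs for every $k\ge1$. A round takes $\mathrm{poly}(m,N)$ arithmetic operations.

#### 3.3.2. Top-$k$Stein Loss Bound

**Theorem 4 (Top-$k$Stein, General Loss Bound).** If the learners satisfy Top-$k$WLC$(\gamma,\delta,S,1)$, then Top-$k$Stein satisfies (5) with $B=(2m)^k\,\mathrm{poly}(m,N)/\rho$ and
$$\varepsilon=2\varepsilon_0+\frac{mq_0}k+8\Gamma(1+\log_2s)\,\varepsilon_1.$$

Tuning the two thresholds gives the first half of our main result.

**Corollary 5 (Above the Threshold).** Assume (2) with $\beta>\beta^*$, and let the learners satisfy Top-$k$WLC$(\gamma,\delta,S,1)$. There are a constant $c>0$ and parameters $\theta_1,\theta_2,\rho$ such that, for large $m$ and each $T$, with probability at least $1-(N+1)\delta$,
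$$\sum_{t=1}^TL(\pi_t,R_t)\le m^{-c}\,T+m^{O(k)}\Big(S+\sqrt{T\ln(1/\delta)}\Big).$$
If instead $2\kappa\ge\sigma$, the same holds for every $\beta>0$.

For constant $k$, the excess loss is polynomial in $m$. The result includes $k=1$, where the pairwise estimator of Raman et al. is unavailable.

## 4. A MATCHING LOWER BOUND

**Theorem 6 (Below the Threshold).** Assume (2) with $\beta<\beta^*$. For large $m$, there are an i.i.d. source of examples and $N$ weak learners such that, for every top-$k$ booster satisfying Assumptions 1 and 2:

1. each learner satisfies Top-$k$WLC$(\gamma,\delta,S,b)$ for all $\delta$ and $b$, with $S=O(m^2\ln(1/\delta))$;
2. $\mathbb E\,L(\pi_t,R_t)\ge1/2-o(1)$ in every round, uniformly over boosters and rounds.

In most rounds of the construction, the relevant set consists of one fixed label and about $\ln m$ *hidden* labels, which the votes do not favor. The votes favor some irrelevant *decoy* labels instead. In rare rounds, a random fraction $p$ of the favored labels is relevant, and we call these *cover* labels. We choose the law of $p$ so that no cost of degree $k$ can emphasize the common rounds without also emphasizing the rare ones. The learners then earn their edge from cover labels, which contribute little to the weighted loss.

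**Remark.** The learners in Theorem 6 ignore their feedback, and their guarantee holds against top-$k$ boosters. They can be turned into oracles that satisfy (1) against *all* feasible costs. Give each learner access to $R_t$ and its past mean costs, and let it predict $u^\gamma_{R_t}$ forever once the sum in (1) exceeds $S$. Then (1) always holds with $S+1$, so Proposition 3 applies to these learners. Against a top-$k$ booster, no learner ever switches, except with probability $N\delta$. Taking $\delta=N^{-2}$, the same learners give loss $m^{-\Omega(1)}$ when the size is revealed and $1/2-o(1)$ when it is hidden.

## 5. CONCLUSION

Under the weighted rank loss, hiding the number of relevant labels has a cost that more data cannot remove. We determined this cost, including its leading constant, for sparse relevant sets and edges of order $1/m$. Several questions remain. Our excess loss is $m^{O(k)}$, and we do not know whether the threshold can be reached with polynomial excess loss as $k$ grows. Our costs use all the other learners' votes, and sequential boosters may have a larger threshold. The exact constant for dense relevant sets is also open.

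## Appendix A. DETAILED PROOFS

### A.1. Proofs for the Estimator and the Template

**Proof of Lemma 1.** (i) For each outcome of the booster's randomness, $\hat c^i_t$ is a function of $k$ fixed bits of $R$, and hence a polynomial of degree at most $k$. Averaging preserves the degree.

(ii) Newton's formula gives $f(r)=\sum_{j=0}^{k-1}a_j\binom{r-1}j$ with $|a_j|\le2^j\max_{z\in[k]}|f(z)|$. The quantity $R[l]\binom{|R|-1}j$ counts the $(j+1)$-subsets of $R$ that contain $l$. Each lies in $\mathcal T$ with probability $\binom k{j+1}/\binom m{j+1}$. Hence
$$\mathbb I(l\in R\cap\mathcal T)\sum_{j=0}^{k-1}a_j\binom{|R\cap\mathcal T|-1}j\binom m{j+1}\Big/\binom k{j+1}$$
is unbiased. The bound follows from $\binom{k-1}j\le\binom k{j+1}$. ∎

**Proof of Lemma 2.** Let $E_t$ indicate exploration in round $t$. By (4),
$$L(\pi_t,R_t)\le\varepsilon+\rho+B\sum_ic^i_t\cdot(h^i_t-u^\gamma_{R_t})+\Big[E_t-\rho+B\sum_ic^i_t\cdot(e_{V^i}-h^i_t)\Big].$$
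Given the past, $R_t$ and the predictions, $c^i_t$ is independent of $V^i$. So the bracket is a martingale difference bounded by $BN+1$. Sum over $t$, and apply Azuma's inequality together with (1) for each learner. ∎

**Lemma 7.** Let $\varphi=\varphi_{v,\theta}$ and $X\sim\mathrm{Bin}(N,v)$. Then $0\le\varphi\le(N+1)/v$. For any votes and any label $l$, the sum
$$\sum_{i=1}^N\varphi(n^{-i}[l])\,\big(u-\mathbb I(V^i=l)\big)$$
is nondecreasing in $u$, and at $u=v$ it equals $\mathbb I(n[l]<\theta)-\Pr[X<\theta]$.

*Proof.* Let $D(n)$ be the numerator of $\varphi(n)$, so that $D(-1)=D(N)=0$. It equals $\Pr[X\le n]\Pr[X\ge\theta]$ if $n<\theta$, and $\Pr[X>n]\Pr[X<\theta]$ otherwise. By unimodality, one of $\Pr[X\le n]$ and $\Pr[X>n]$ is at most $(N+1)\Pr[X=n]$. This proves the bounds on $\varphi$, and monotonicity in $u$ follows.

Write $n=n[l]$. At $u=v$ the sum is $v(N-n)\varphi(n)-(1-v)n\varphi(n-1)$, where terms with a zero coefficient are omitted. Since $v(N-n+1)\Pr[X=n-1]=(1-v)n\Pr[X=n]$, this equals
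$$\frac{D(n)-D(n-1)}{\Pr[X=n]}=\mathbb I(n<\theta)-\Pr[X<\theta].\qquad∎$$

**Proof of Proposition 3.** Let $J$ count the relevant labels with $n[l]<\theta_1$, and let $F$ count the irrelevant labels with $n[l]\ge\theta_1$. Every misordered pair contains one of these labels, so
$$L(\hat\pi,R)\le\frac Jr+\frac F{m-r}.\tag{8}$$
Applying Lemma 7 to each label, the sum in (4) is at least $(F/(m-r)-\varepsilon_0)+(J/r-\varepsilon_1)$. This proves (4). The last claim follows from Chernoff's bound. ∎

### A.2. Proof of Theorem 4

**Lemma 8.** Let $d$ be odd and $M>0$. The polynomials $Q(z)=(1-\mathsf T_d(1-2z/M))/z$ and $P(z)=(1+\mathsf T_{d-1}(1-2z/M))/M$ are nonnegative for $z>0$, and for such $z$:

1. $Q(z)\ge d^2/(2M)$ if $z\le M/d^2$;
2. $zQ(z)\le2$ if $z\le M$, and $Q(z)\le4P(z)$ if $z\ge M$;
3. $P(z)\le(2/M)\max\{1,(4z/M)^{d-1}\}$.

*Proof.* For $z\le M$, both Chebyshev values lie in $[-1,1]$. This gives nonnegativity and the upper bounds in that range. Writing $z=M\sin^2\alpha$ with $0<\alpha\le\pi/2$, we have $Q(z)=2\sin^2(d\alpha)/(M\sin^2\alpha)$. If $\sin\alpha\le1/d$, then $d\alpha\le\pi/2$, so $\sin(d\alpha)\ge(2/\pi)d\sin\alpha$. This proves item 1.

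For $z\ge M$, put $y=2z/M-1\ge1$. By parity, $zQ(z)=1+\mathsf T_d(y)$ and $MP(z)=1+\mathsf T_{d-1}(y)$. The Chebyshev recurrence gives $1\le\mathsf T_j(y)\le2y\,\mathsf T_{j-1}(y)$ for $j\ge1$. Since $2y\le4z/M$, the remaining claims follow. ∎

Lemmas 7 and 8 show that the costs (7) have the required signs. For $z\in[k]$ we have $z\le2d^2\le M_j$, so $Q_j(z)\le2$ and $P_j(z)/q_1\le1$. Also $\Gamma\le4+2s$. Lemmas 1 and 7 now give the stated value of $B$. It remains to verify (4).

Fix the votes and $R$, and let $r=|R|$. Let $H$ count all heavy labels, and let $H_0$ count the irrelevant heavy labels. By (8), $L\le1$ and $r\le m/2$,
$$L(\hat\pi,R)\le\frac{2F}m+\frac{H_0}k+\frac Jr\,\mathbb I(H_0\le k).\tag{9}$$

*Irrelevant labels.* By Lemma 7, their contribution to the sum in (4) is at least
$$\frac{2F}m+\frac{H_0}k-2\varepsilon_0-\frac{mq_0}k.\tag{10}$$

*Relevant labels.* Write their contribution as $\Gamma\sum_j\Sigma_j$. Fix $j$, and abbreviate $Q=Q_j(r)$, $P=P_j(r)$, $M=M_j$ and $\omega=\omega_j$.

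For $a\in R$, let $H^a$ count the heavy labels other than $a$. If $V^i=a$, then $H^{i,a}=H^a$. If $V^i\ne a$, then $H^{i,a}\le H^a$, and the corresponding term of $\Sigma_j$ is nonnegative. Since $\omega$ is nonincreasing, replacing every $\omega(H^{i,a})$ by $\omega(H^a)$ can only decrease $\Sigma_j$. Lemma 7 then gives
$$\Sigma_j\ge\sum_{a\in R}\omega(H^a)\Big[Q\,\big(\mathbb I(n[a]<\theta_1)-\varepsilon_1\big)+\frac{16\varepsilon_1}{q_1}P\,\big(q_1-\mathbb I(n[a]\ge\theta_2)\big)\Big].$$
Using $\omega(H)\le\omega(H^a)\le2\omega(H)$, we obtain
$$\Sigma_j\ge\omega(H)\,QJ-\varepsilon_1\mathcal E,\qquad\mathcal E=\omega(H)\big[2rQ-16P(r-2H/q_1)\big].$$

We claim that $\mathcal E\le8$. If $G=s$, then $r\le M$ and $P=0$, so $\mathcal E\le4$. Otherwise, Lemma 8 gives $rQ\le2+4rP$, and hence
$$\mathcal E\le4+8\,\omega(H)\,P\,(4H/q_1-r).$$
We may therefore assume $r<4H/q_1$. Put $\alpha=H/(3jk)$. Since $M\ge192jk/q_1$, we have $H/(q_1M)\le\alpha/64$ and $4r/M\le\alpha/4$. Item 3 of Lemma 8 yields
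$$\mathcal E\le4+\omega(H)\,\alpha\max\{1,(\alpha/4)^{d-1}\}.$$
If $\alpha\le4$, the last term is at most $4$. If $\alpha>4$, it is at most $2^{-k(\alpha-1)}\alpha^k\le1$. This proves the claim.

Now take the scale with $j\le r<2j$. Then $r\le M_j/d^2$, so
$$\Gamma Q_j(r)\ge\frac{\Gamma d^2}{2M_j}=\frac1j\ge\frac1r.$$
If $H_0\le k$, then $H\le r+k\le3jk$, so $\omega_j(H)=1$. Summing over all scales gives
$$\Gamma\sum_j\Sigma_j\ge\frac Jr\,\mathbb I(H_0\le k)-8\Gamma(1+\log_2s)\,\varepsilon_1.$$
Together with (9) and (10), this proves (4). Lemma 2 completes the proof. ∎

### A.3. Proof of Corollary 5

Take $\rho=1/m$, $\theta_1=\lceil y_1N/m\rceil$ and $\theta_2=\lceil y_2N/m\rceil$, for constants $1<y_1<1+g<y_2$. Define
$$I_g(y)=y\ln\frac y{1+g}-y+1+g=I(y)-(y-1)\ln(1+g)+\psi.$$
Chernoff's bound and Stirling's formula give
$$\varepsilon_0=m^{-\beta I(y_1)+o(1)},\quad q_0=m^{-\beta I(y_2)+o(1)},\quad\varepsilon_1=m^{-\beta I_g(y_1)+o(1)},\quad q_1=m^{-\beta I_g(y_2)+o(1)}.$$
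Since $d\ge k/2$, we have $\Gamma=O(1+\min\{s/k^2,\,1/(kq_1)\})$. Also $I_g(y_1)\to\psi$ as $y_1\downarrow1$. So $\varepsilon$ is polynomially small for a suitable $y_1$, provided that
$$\beta I(y_2)>1-\kappa\qquad\text{and}\qquad\min\{\sigma-2\kappa,\ \beta I_g(y_2)-\kappa\}<\beta\psi.\tag{11}$$

If $\beta\psi>\sigma-2\kappa$, any large $y_2$ satisfies (11). This covers both $\beta>\beta_1$ and $2\kappa\ge\sigma$.

If $\beta>\beta_2$, let $y\in(1,y_*)$ solve $\beta I(y)=1-\kappa$. Since $I(y)/(y-1)$ is increasing, (3) gives $\beta(y-1)\ln(1+g)>1-2\kappa$. This is equivalent to $\beta I_g(y)-\kappa<\beta\psi$. As $I_g(1+g)=0$, any $y_2$ slightly above $\max\{y,1+g\}$ satisfies (11). ∎

### A.4. Proof of Theorem 6

We first construct the weights on the fraction $p$. We use the convention $0^0=1$.

**Lemma 9.** Let $0<\zeta\le1$ and $\mu=\zeta/(25k^2)$. There is a finitely supported measure $\nu$ on $[0,1]$ with $\nu(0)=1$ and $\sum_{p>0}\nu(p)e^{kp}\le\zeta$ such that
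$$\sum_p\nu(p)\,p^K\,\Phi(p)\,(p-\mu)\ge0$$
for every integer $K\ge0$ and every polynomial $\Phi$ of degree at most $k$ that is nonnegative on $[0,1]$.

*Proof.* Put $p_0=1/(4k^2+1)$ and $\widetilde{\mathsf T}(p)=\mathsf T_{2k}\big((1+p_0-2p)/(1-p_0)\big)$. Let $p_0<\dots<p_{2k}=1$ be the points where $\widetilde{\mathsf T}(p_j)=(-1)^j$, and let $\ell_j$ be their Lagrange basis. The sign of $\ell_j(0)$ is $(-1)^j$, so
$$\sum_j|\ell_j(0)|=\widetilde{\mathsf T}(0)=\mathsf T_{2k}\Big(1+\frac1{2k^2}\Big)\le\cosh2<4.$$
Set $\nu(0)=1$ and $\nu(p_j)=(\zeta/4)|\ell_j(0)|(1-p_j)^k$. The exponential bound follows from $(1-p)e^p\le1$.

For $K\ge1$, every term of the sum is nonnegative because $p_0\ge\mu$. For $K=0$, interpolating $\Phi(p)(1-p)^k$ gives $\Phi(0)\le(4/\zeta)\sum_{p>0}\nu(p)\Phi(p)$. Therefore
$$\sum_p\nu(p)\Phi(p)\le\frac5{\zeta p_0}\sum_p\nu(p)\,p\,\Phi(p)\le\frac1\mu\sum_p\nu(p)\,p\,\Phi(p).\qquad∎$$

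#### A.4.1. The Construction

Let $\eta>0$ be a small constant, to be fixed in Section A.4.3. Take $\nu$ and $\mu$ from Lemma 9 with $\zeta=1/\ln m$, and put
$$A=(1+2\eta)(1+g+\eta)+2\eta,\qquad w=\frac{\ln m}m,\qquad\theta_0=(1-3\eta)\frac Nm,\qquad\tau_n=\frac{Aw}{\eta\mu}A^{n-\theta_0}.$$
Label $m$ is always relevant. Every other label $l$ has a type $\chi_l$, whose weight depends on $p$ and on the label's vote count $n$.

| Type $\chi$ | Relevant | Weight $f_\chi(n)$ |
|---|---|---|
| plain | no | $1$ |
| decoy | no | $(1-p)\,\tau_n\,\mathbb I(\tau_n\le\eta/A)$ |
| cover | yes | $p\,\tau_n$ |
| hidden | yes | $w\min\{1,A^{n-\theta_0}\}$ |

These weights satisfy
$$f_\chi(n+1)\le Af_\chi(n),\qquad f_{\rm decoy}(n)\le\eta/A,\qquad f_{\rm hidden}(n)\le\eta\mu\tau_n/A.\tag{12}$$

Independently in each round, draw $p$, the types, and $V\in[m]^N$ with probability proportional to
$$\nu(p)\,(2\eta m)^{n[m]}\prod_{l<m}f_{\chi_l}(n[l])\cdot\mathbb I(\text{at most }s-1\text{ labels }l<m\text{ are not plain}).\tag{13}$$
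The instance is $x=V$, and learner $i$ predicts $e_{V^i}$. We always have $1\le|R|\le s$.

Call a label *favored* if it is a decoy or a cover. A favored label is *forced* if $\tau_{n[l]}>\eta/A$. A forced label must be a cover and has weight $p\tau_{n[l]}$. An unforced favored label has total weight $\tau_{n[l]}$ and is a cover with probability $p$.

#### A.4.2. The Weak Learning Condition

**Lemma 10.** Let $\gamma'=(g+\eta)/m$. Suppose that the entries of $c(R)$ have degree at most $k$, and that $c(R)\in\mathcal C(R)$ for $1\le|R|\le s$. For large $m$ and every $i$,
$$\mathbb E\big[c(R)\cdot(e_{V^i}-u^{\gamma'}_R)\ \big|\ (V^j)_{j\ne i}\big]\le0.$$

*Proof.* In this proof, $n$ denotes the counts of the other $N-1$ votes. A *state* consists of $p$ and the types. Let $W$ be its weight (13) evaluated at $n$. By (12), states with $W=0$ have conditional probability zero.

For the other states, put $\alpha[l]=f_{\chi_l}(n[l]+1)/f_{\chi_l}(n[l])$ for $l<m$, and $\alpha[m]=2\eta m$. The joint weight of the state and the event $V^i=l$ is $W\alpha[l]$. So the expectation is a positive multiple of
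$$\sum_{\text{states}}W\,c(R)\cdot v,\qquad v=\alpha-\|\alpha\|_1\,u^{\gamma'}_R.$$
Since $s=o(m)$, we have $\|\alpha\|_1=(1+2\eta+o(1))m$ uniformly. Hence $\|\alpha\|_1u^{\gamma'}_R[l]$ equals $1+2\eta+o(1)$ outside $R$ and $A-2\eta+o(1)$ on $R$. It follows that $v[m]\ge2\eta m-A$. The other coordinates are given in the next table, which also defines numbers $\Delta_l$.

| Type of $l$ | plain | decoy | cover | hidden |
|---|---|---|---|---|
| $v[l]$ | $-2\eta+o(1)$ | $\le A$ | $2\eta+o(1)$ | $\ge-A$ |
| $\Delta_l$ | $-\eta$ | $A$ | $\eta$ | $-A$ |

Let $\bar e$ be the uniform distribution on the plain labels, and define $v'$ by
$$v=v'+\sum_{l\notin R}\Delta_l(e_l-e_m)+\sum_{l\in R\setminus\{m\}}\Delta_l(e_l-\bar e).$$
We show that each of the three terms contributes at most zero.

*First term.* The coordinates of $v'$ sum to zero. On plain labels they equal $-\eta+o(1)+O(s/m)<0$, and on decoys they are nonpositive. On cover and hidden labels they are nonnegative, and $v'[m]\ge\eta m-A\ge0$. Feasibility therefore gives $c(R)\cdot v'\le0$.

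*Second term.* Fix $l$, $p$ and the other labels' types. The set $R$ is the same whether $l$ is plain or a decoy, and $c(R)\cdot(e_l-e_m)\ge0$. The plain type is allowed whenever the decoy type is. By (12), their combined coefficient is a nonnegative factor times a number that is at most $-\eta+Af_{\rm decoy}(n[l])\le0$.

*Third term.* Fix $l$. Fix also which of the other labels below $m$ are plain, hidden and favored, with at most $s-2$ of them not plain. This determines $\bar e$ and the number $K$ of forced labels among them. Their total weight is $p^K$ times a factor independent of $p$. Given $p$, the unforced favored labels are relevant independently with probability $p$.

Let $\Phi(p)$ be the resulting mean of $c(R)\cdot(\bar e-e_l)$, with $l\in R$. This is a polynomial of degree at most $k$, and it is nonnegative on $[0,1]$ by feasibility. Summing over the two relevant types of $l$, the contribution is a nonnegative multiple of
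$$-\sum_p\nu(p)\,p^K\,\Phi(p)\big(\eta p\,\tau_{n[l]}-Af_{\rm hidden}(n[l])\big)\le-\eta\,\tau_{n[l]}\sum_p\nu(p)\,p^K\,\Phi(p)(p-\mu).$$
The inequality uses (12). The right side is nonpositive by Lemma 9. ∎

We can now prove item 1 of Theorem 6. By Lemma 1 and the two assumptions, Lemma 10 applies to $c^i_t(\cdot)$ conditionally on the past and the seed.

Let $Y_t=c^i_t\cdot(h^i_t-u^\gamma_{R_t})$ and $D_t=\max_lc^i_t[l]-\min_lc^i_t[l]$, so that $|Y_t|\le D_t\le1$. With $\xi=\eta/m^2$,
$$c^i_t\cdot(u^{\gamma'}_{R_t}-u^\gamma_{R_t})=-\xi\sum_{a\in R_t}\sum_{b\notin R_t}\big(c^i_t[b]-c^i_t[a]\big)\le-\xi D_t.$$
Hence $\mathbb E[Y_t+\xi D_t\mid\text{past}]\le0$. Since $e^{\xi Y_t}\le1+\xi Y_t+\xi^2D_t$, the process $\exp(\xi\sum_{t\le T}Y_t)$ is a supermartingale. By Ville's inequality, with probability at least $1-\delta$, (1) holds for all $T$ simultaneously with $S=(m^2/\eta)\ln(1/\delta)$.

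#### A.4.3. The Loss of the Booster

For $p\in[0,1]$, let $\Pr_p$ be the law (13) with $p$ fixed and the factor $\nu(p)$ omitted. Let $Z(p)$ be its normalizing constant. Put
$$\Lambda_-=(1+2\eta)m-s-1,\qquad\Lambda_+=(1+2\eta)m+As,\qquad\lambda=N/\Lambda_-,$$
and let $Y\sim\mathrm{Poisson}(\lambda)$.

**Lemma 11.** Uniformly in $p$, $l<m$, $\chi$ and $n$,
$$\Pr\nolimits_p[\chi_l=\chi,\ n[l]=n]\le m^{o(1)}f_\chi(n)\Pr[Y=n].$$

*Proof.* Condition on the other labels' types. Let $U(j)$ be the total weight of all length-$j$ vote sequences on $[m]\setminus\{l\}$, omitting the factor for $l$. At least $m-s-1$ of these labels are plain. Appending one vote and using (12) gives
$$\Lambda_-U(j)\le U(j+1)\le\Lambda_+U(j).$$
The event in the lemma therefore has weight at most
$$\binom Nnf_\chi(n)\,U(N-n)\le f_\chi(n)\,U(N)\,\frac{\lambda^n}{n!}.$$
The event that $l$ is plain has weight
$$\sum_j\binom NjU(N-j)\ge U(N)\,(1+1/\Lambda_+)^N=U(N)\,e^\lambda m^{-o(1)}.$$
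Dividing proves the lemma. ∎

We have $\tau_n=m^{2\kappa-1+o(1)}A^{n-\theta_0}$, and $\lambda\le N/m$ for large $m$. So for fixed $z\ge1$,
$$m\,\mathbb E\,\tau_Y^z\le m^{\Xi(z)+o(1)},\qquad\Xi(z)=1-z(1-2\kappa)+\beta\big(A^z-1-z(1-3\eta)\ln A\big).$$
Let $z_*=\ln y_*/\ln(1+g)>1$. Equation (3) gives $z_*(1-2\kappa)=\beta_2(y_*-1)\ln y_*$. As $\eta\to0$, we have $A\to1+g$, and hence
$$\Xi(1)\to2\kappa+\beta\psi<\sigma,\qquad\Xi(z_*)\to\kappa-(\beta_2-\beta)(y_*-1-\ln y_*)<\kappa.$$
The two inequalities use $\beta<\beta_1$ and $\beta<\beta_2$, respectively. Fix $\eta<1/3$ small enough that $\Xi(1)<\sigma$ and $\Xi(z_*)<\kappa$.

*Most rounds have $p=0$.* Let $K$ be the number of forced labels. By Lemma 11, for large $m$ and all $p$,
$$\mathbb E_pK\le p\,m^{1+o(1)}\,\mathbb E\big[\tau_Y\,\mathbb I(\tau_Y>\eta/A)\big]\le p\,m^{\Xi(z_*)+o(1)}\le pk.$$
Summing over the types of the unforced favored labels shows that $Z(p)=\sum_jZ_jp^j$. Here $Z_jp^j$ is the weight of the event $K=j$, and $Z_j$ does not depend on $p$. Thus $pZ'(p)/Z(p)=\mathbb E_pK\le pk$, which gives $Z(p)\le e^{kp}Z(0)$. By Lemma 9,
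$$\Pr[p>0]\le\sum_{p>0}\nu(p)\frac{Z(p)}{Z(0)}\le\zeta=o(1).$$

*When $p=0$, no ranking does well.* There are then no cover labels, and all other weights $f_\chi$ are at most one. By Lemma 11, the expected number of decoys is at most $m^{\Xi(1)+o(1)}=o(s)$.

Also $\theta_0/\lambda\to(1-3\eta)(1+2\eta)<1$ and $\lambda=\Theta(\ln m)$. So Lemma 11 and Chernoff's bound give $\Pr_0[n[l]<\theta_0]=m^{-\Omega(1)}$ for $l<m$. By Markov's inequality, with probability $1-o(1)$ there are at most $s/2$ decoys, and only $o(m)$ labels have fewer than $\theta_0$ votes.

Condition on such votes and decoys, and on the booster's ranking. Given the votes, this ranking is independent of the types. The hidden set is obtained by including each non-decoy label $l<m$ independently with odds $f_{\rm hidden}(n[l])$, and then conditioning on the size limit in (13). Before this conditioning, its expected size is at most $\ln m=o(s)$. So the size limit changes its law by $o(1)$ in total variation, and we may ignore it.

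All but $o(m)$ labels now have inclusion probability $w/(1+w)$, and none has more. The number of hidden labels therefore has mean $(1+o(1))\ln m$ and variance at most $\ln m$. The sum of their positions in the ranking has mean $(1/2+o(1))\,m\ln m$ and variance at most $m^2\ln m$. By Chebyshev's inequality, both are within a factor $1+o(1)$ of their means with probability $1-o(1)$.

Finally, $r$ is one more than the number of hidden labels, and the number of misordered pairs equals the sum of the positions of the relevant labels minus $r(r+1)/2$. Dividing by $r(m-r)$ shows that $L(\pi_t,R_t)\ge1/2-o(1)$ with probability $1-o(1)$. All estimates are uniform over rankings, which proves item 2 of Theorem 6. ∎
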